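# A Reflection Proof of Perfect Simulation for the Area-Interaction Point Process.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kendall (1998) showed that coupling from the past yields exact samples of an area-interaction point process in a bounded window, whether the interaction is attractive or repulsive. The usual justification goes through the equilibrium theory of spatial birth-and-death processes. This paper proves termination and exactness for the same algorithms, over the same range of parameters, without any theory of Markov processes. Once we fix which proposed points are kept, the birth times range over a rectangular box, and the key identity follows by reflecting that box in its centre. Beyond elementary properties of Poisson processes, the only result quoted is Lévy's theorem on conditional expectations. The proof also shows that the exponential lifetimes in the algorithms may be replaced by positive lifetimes with any distribution of mean one.

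KEYWORDS: AREA-INTERACTION POINT PROCESS; DOMINATED COUPLING FROM THE PAST; INSENSITIVITY; PERFECT SIMULATION; TIME REVERSAL.

AMS SUBJECT CLASSIFICATION: 60G55, 62M30, 65C05.

## 1: Perfect Simulation and its Proofs.

Coupling from the past, due to Propp & Wilson (1996), starts a simulation at earlier and earlier times, always reusing the same randomness, until the state at time $0$ can be certified never to change again. Kendall (1998) adapted it to point processes by thinning a Poisson process of space-time cylinders. His main result (Propositions 5, 6 and 7 of that paper) is that, in a bounded window, a certificate is almost surely obtained and the certified pattern has exactly the area-interaction distribution.

The validity of the certificate is a short deterministic matter. The substance lies in identifying the distribution, for which Kendall refers to the theory of Preston (1977). Kendall & Møller (2000) gave a detailed and more general treatment; see also Berthelsen & Møller (2002), Møller & Waagepetersen (2004) and Huber (2012). The standard route has three stages:

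(*a*) recognize the thinned process as a Markov jump process on the space of patterns;

(*b*) pass from detailed balance of its unbounded jump rates to invariance of the target distribution;

(*c*) prove that the dominating process returns to the empty pattern, and deduce coalescence and convergence to equilibrium.

Ferrari, Fernández & Garcia (2002) dispense with upper and lower processes, but still identify the distribution through a reversible generator. The general correctness theorem of Huber (2019), when applied to coupling from the past, takes stationarity and termination as inputs.

Here (*a*) is not needed, (*b*) is replaced by one change of variables in a finite-dimensional integral (Proposition 2), and (*c*) is replaced by independence of disjoint parts of a Poisson process (Proposition 3). We start the simulation from the whole Poisson pattern and *weight* each outcome by the target density of that initial pattern. The weighted evolution then looks the same in both directions of time.

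A single point shows the idea. Give it a lifetime $\ell<T$ and a birth time $s$ uniform on $(-T-\ell,0)$. If it is born after $-T$, accept it with probability $a$. If it is already alive at $-T$, keep it but give the outcome weight $a$. Either way its presence contributes a factor $a$. So the reflection $s\mapsto -T-\ell-s$ shows that presence at time $0$ and presence at time $-T$ have the same weighted probability.

The construction and the deterministic arguments of Proposition 1 are Kendall's. The use of times at which the dominating process is empty is as in Kendall & Møller (2000) and Ferrari, Fernández & Garcia (2002). The telescoping product in Proposition 2 is the familiar one behind Kolmogorov's reversibility criterion (see Kelly, 1979), and Proposition 3 is a standard mixing property. What I have not found elsewhere is the reflection of the box of birth times, and its use with the weighted start to bypass (*a*)–(*c*).

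We write $m_d$ for Lebesgue measure on $\mathbb R^d$, $\oplus$ for Minkowski addition, and $\#(\xi)$ for the cardinality of $\xi$.

## 2: The Area-Interaction Point Process $X$.

Fix a bounded Borel window $W\subset\mathbb R^d$, a compact grain $G\subset\mathbb R^d$, and parameters $\lambda,\gamma>0$. A *pattern* is a finite subset of $W$. The area-interaction process $X$ of Baddeley & van Lieshout (1995) is the random pattern whose density, relative to the unit-rate Poisson process on $W$, is proportional to
$$\lambda^{\#(\xi)}\gamma^{-m_d(\xi\oplus G)} .$$
It is *attractive* for $\gamma>1$, a case going back to Widom & Rowlinson (1970), and *repulsive* for $\gamma<1$.

To treat both cases together, put $\kappa=\max\{1,\gamma^{-m_d(G)}\}$ and $\delta=\min\{\gamma,1/\gamma\}^{m_d(G)}$, and define
$$f(\xi)=\kappa^{-\#(\xi)}\gamma^{-m_d(\xi\oplus G)},\qquad a(x,\xi)=\kappa^{-1}\gamma^{-m_d((G\oplus x)\setminus(\xi\oplus G))} .$$
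Directly from these formulae,
$$f(\xi\cup\{x\})=a(x,\xi)f(\xi)\quad(x\notin\xi),\qquad \delta\le a\le 1,\qquad 0<f\le 1 . \tag{1}$$
The function $a(x,\xi)$ is nondecreasing in $\xi$ if $\gamma\ge1$ and nonincreasing if $\gamma<1$. It depends only on those points of $\xi$ whose grains meet $G\oplus x$.

Let $\Pi$ be a Poisson process of intensity $\kappa\lambda$ on $W$. Its density is proportional to $(\kappa\lambda)^{\#(\xi)}$, so for bounded measurable $h$,
$$\mathbb E[h(X)]=\frac{\mathbb E[f(\Pi)h(\Pi)]}{\mathbb E[f(\Pi)]} . \tag{2}$$

Nothing else about the model will be used. In particular the proof covers a fixed finite boundary configuration $\beta$ outside $W$: replace $f(\xi)$ by $f(\xi\cup\beta)/f(\beta)$ and $a(x,\xi)$ by $a(x,\xi\cup\beta)$.

## 3: A reflection argument for perfect simulation of $X$.

We first recall Kendall's construction. Let $Z$ be a Poisson process on $W\times\mathbb R\times(0,\infty)\times[0,1]$ with intensity measure
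$$\kappa\lambda\,e^{-\ell}\,dx\,ds\,d\ell\,dp .$$
Its point $(x,s,\ell,p)$ represents the *cylinder* $(G\oplus x)\times[s,s+\ell]$, with position $x$, birth time $s$, lifetime $\ell$ and mark $p$. Since the mean lifetime is one, for each $t$ the pattern
$$D(t)=\{x:(x,s,\ell,p)\in Z,\ s\le t<s+\ell\}$$
is distributed as $\Pi$. The number of cylinders meeting a time interval of length $T$ has finite mean $\kappa\lambda\, m_d(W)(T+1)$. After discarding a null event, every bounded time interval therefore meets only finitely many cylinders. We may also suppose that all positions are distinct, and that all birth and death times are distinct non-integers.

A *run from $-T$* is a process $Y(t)$, $-T\le t\le0$, which starts from a subset of $D(-T)$ and changes only as follows.

- At a birth time $s\in(-T,0]$, the position $x$ is added if $p\le a(x,Y(s-))$.
- At a death time $s+\ell\in(-T,0]$, the position $x$ is removed if present.

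A run is *appropriate* if it initially contains every point of $D(-T)$ with mark at most $\delta$. Let $Y_T$ be the run started from all of $D(-T)$.

The lower process $L_T$ starts from the points of $D(-T)$ with mark at most $\delta$, and the upper process $U_T$ starts from $D(-T)$. These are Kendall's $Y^{\min}$ and $Y^{\max}$. They evolve like runs, except that at a birth the mark is compared with the following thresholds:

| | threshold for $L_T$ | threshold for $U_T$ |
|---|---|---|
| $\gamma\ge1$ | $a(x,L_T(s-))$ | $a(x,U_T(s-))$ |
| $\gamma<1$ | $a(x,U_T(s-))$ | $a(x,L_T(s-))$ |

There are two tests for coalescence.

- The *sandwich test* is passed at $T$ if $L_T(0)=U_T(0)$.
- The *percolation test* is passed at $T$ if no finite chain of cylinders, each intersecting the next, joins $\mathbb R^d\times\{-T\}$ to $\mathbb R^d\times\{0\}$.

The first is the test of Kendall's Propositions 6 and 7, and the second is that of his Proposition 5. (He phrases the second as connectivity of the union of the cylinders. This is the same thing for connected $G$. For disconnected $G$ we count each cylinder as one piece, since its parts are accepted or refused together.)

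The **algorithm** applies one of these tests at times $0<T_1<T_2<\cdots\to\infty$, using a single realization of $Z$, and returns $Y_T(0)$ for the first $T$ that passes.

**Proposition 1:**

*(i) If either test is passed at $T$, then every appropriate run from a time $-S\le-T$ ends at $Y_T(0)$. For the sandwich test this pattern is $L_T(0)=U_T(0)$.*

*(ii) If $D(-n)=\emptyset$ for a positive integer $n$, then both tests are passed at every $T\ge n$.*

*Proof.* (i) A run stays inside $D$, and by (1) it never refuses a mark $p\le\delta$. So an appropriate run from $-S$ restricts to an appropriate run from $-T$, and we need only compare the latter.

Any such run $Y$ satisfies $L_T\subseteq Y\subseteq U_T$ at time $-T$. Deaths preserve these inclusions. So do births, because monotonicity of $a$ puts the thresholds for $L_T$, $Y$, $U_T$ in nondecreasing order. This settles the sandwich test.

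Now suppose that two runs from $-T$ differ at time $0$. Call a cylinder *disputed* if its position appears in just one of them. A disputed cylinder born after $-T$ faced two different thresholds, so it intersects a disputed cylinder born earlier. Tracing back from time $0$, we reach a cylinder alive at $-T$ in finitely many steps. Hence the percolation test fails.

(ii) Both $L_T$ and $U_T$ are empty at time $-n$, so they use equal thresholds from then on. Also no cylinder meets $\mathbb R^d\times\{-n\}$, so no chain can cross it. ∎

The next proposition is the heart of the proof.

**Proposition 2:**

*For every $T>0$ and every bounded measurable function $h$ of patterns,*
$$\mathbb E\big[f(D(-T))\,h(Y_T(0))\big]=\mathbb E\big[f(D(-T))\,h(D(-T))\big]. \tag{3}$$

*Proof.* Only cylinders with $-T-\ell<s<0$ are involved, and they form a finite Poisson process. List them in random order, and condition on their number $N$, their positions $x_i$ and their lifetimes $\ell_i$. The birth times $s_i$ and marks $p_i$ are then all independent, with $s_i$ uniform on $(-T-\ell_i,0)$ and $p_i$ uniform on $[0,1]$. Write $\mathbb E'$ for the conditional expectation.

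Let $A$ be the set of indices kept by $Y_T$, whether present initially or accepted at birth. It suffices to prove (3) under $\mathbb E'$ on each event $\{A=K\}$, so fix $K\subseteq\{1,\dots,N\}$.

All cylinders alive at $-T$ are kept. So, apart from a null event, $A=K$ forces $\mathbf s=(s_1,\dots,s_N)$ to lie in the box
$$B=\prod_{i\in K}(-T-\ell_i,\,0)\times\prod_{i\notin K}(-T,\,0).$$
For $\mathbf s\in B$ put
$$\xi_{\mathbf s}(t)=\{x_i: i\in K,\ s_i\le t<s_i+\ell_i\}.$$
We ignore the null set on which two of the times $-T$, $0$, $s_i$, $s_i+\ell_i$ coincide. Taking the births in order, we see that $A=K$ holds exactly when, for every $i$ with $s_i>-T$,
$$p_i\le a(x_i,\xi_{\mathbf s}(s_i-))\iff i\in K .$$
In that case $Y_T=\xi_{\mathbf s}$ on $[-T,0]$. These thresholds do not involve the marks, so integrating out the marks gives, for $t\in\{-T,0\}$,
$$\mathbb E'\big[f(D(-T))\,h(Y_T(t));\,A=K\big]=c\int_B u(\mathbf s)\,v(\mathbf s)\,h(\xi_{\mathbf s}(t))\,d\mathbf s , \tag{4}$$
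where $c=\prod_i(T+\ell_i)^{-1}$ and
$$u(\mathbf s)=f(\xi_{\mathbf s}(-T))\prod_{i\in K,\ s_i>-T}a(x_i,\xi_{\mathbf s}(s_i-)),\qquad v(\mathbf s)=\prod_{i\notin K}\big(1-a(x_i,\xi_{\mathbf s}(s_i))\big).$$

Now reflect $B$ in its centre:
$$s_i'=-T-\ell_i-s_i\quad(i\in K),\qquad s_i'=-T-s_i\quad(i\notin K).$$
This preserves Lebesgue measure. It also reverses the path: away from jump times,
$$\xi_{\mathbf s'}(t)=\xi_{\mathbf s}(-T-t).$$
For $i\notin K$ we therefore have $\xi_{\mathbf s'}(s_i')=\xi_{\mathbf s}(s_i)$. Each refused point sees the same pattern as before, so $v(\mathbf s')=v(\mathbf s)$.

Let $\eta_0,\dots,\eta_k$ be the successive values of $\xi_{\mathbf s}$ on $[-T,0]$. By (1), the ratio $f(\eta_{j-1}\cup\eta_j)/f(\eta_{j-1})$ is the acceptance threshold if step $j$ is a birth, and it is $1$ if step $j$ is a death. Hence
$$u(\mathbf s)=f(\eta_0)\prod_{j=1}^k\frac{f(\eta_{j-1}\cup\eta_j)}{f(\eta_{j-1})}
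=f(\eta_0)f(\eta_k)\,\frac{\prod_{j=1}^k f(\eta_{j-1}\cup\eta_j)}{\prod_{j=0}^k f(\eta_j)} .$$
The last expression is unchanged when the sequence is reversed, so $u(\mathbf s')=u(\mathbf s)$.

The substitution $\mathbf s\mapsto\mathbf s'$ thus turns the integral (4) for $t=0$ into the integral for $t=-T$. Since $Y_T(-T)=D(-T)$, this proves (3). ∎

It remains to remove the weight by sending it into the distant past.

**Proposition 3:**

*If $g$ is a bounded measurable function of patterns and $V$ is a bounded measurable function of $Z$, then*
$$\mathbb E[g(D(-n))\,V]\longrightarrow\mathbb E[g(\Pi)]\,\mathbb E[V]\qquad(n\to\infty).$$

*Proof.* Lévy's upward theorem (Williams, 1991, Theorem 14.2) states that $\mathbb E[V\mid\mathcal F_n]\to V$ in $L^1$ whenever the $\sigma$-fields $\mathcal F_n$ increase and $V$ is integrable and $\sigma(\bigcup_n\mathcal F_n)$-measurable. Take $\mathcal F_n$ to be generated by the cylinders born after $-n$. Then we may replace $V$ by $\mathbb E[V\mid\mathcal F_n]$ with an error tending to zero. But $D(-n)$ depends only on the remaining cylinders, so it is independent of $\mathcal F_n$ and the expectation factorizes. ∎

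We can now prove Kendall's theorem.

**Proposition 4 (main result):**

*Let $W$ be a bounded Borel set, $G$ compact, and $\lambda,\gamma>0$. Almost surely both tests are passed for all sufficiently large $T$, and every $T$ passing either test yields the same pattern $X^*=Y_T(0)$. This pattern has the distribution of $X$. Thus, with either test, the algorithm terminates almost surely and returns an exact sample of the area-interaction point process.*

*Proof.* Let $E$ be the event that $D(-n)\neq\emptyset$ for every positive integer $n$. In Proposition 3 take $V$ to be the indicator of $E$, and $g$ the indicator of the empty pattern. The left side is always zero, so
$$0=e^{-\kappa\lambda m_d(W)}\,\mathbb P[E].$$
Hence $\mathbb P[E]=0$. By Proposition 1, almost surely both tests are passed for all large $T$, the patterns $Y_n(0)$ are eventually equal to some $X^*$, and every successful test returns $X^*$.

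For bounded measurable $h$, apply in turn Proposition 2, bounded convergence, and Proposition 3:
$$\begin{aligned}
\mathbb E[f(\Pi)h(\Pi)]&=\mathbb E\big[f(D(-n))\,h(Y_n(0))\big]\\
&=\mathbb E\big[f(D(-n))\,h(X^*)\big]+o(1)\\
&\longrightarrow\mathbb E[f(\Pi)]\,\mathbb E[h(X^*)].
\end{aligned}$$
By (2), $\mathbb E[h(X^*)]=\mathbb E[h(X)]$. ∎

The equilibrium statements on which the original argument rests (Kendall's Propositions 2 and 3) now follow as consequences. Start at time $-S$ from any fixed pattern, give its points independent unit exponential lifetimes $r_i$, and apply the birth and death rules to the cylinders born after $-S$. If $D(-n)=\emptyset$ and $S>n+\max_i r_i$, this process is empty at $-n$ and so ends at $X^*$. Since the law of $Z$ is invariant under time shifts, the distribution after running for time $S$ converges in total variation to that of $X$.

## 4: Conclusion.

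Exactness comes from the central symmetry of a box, and a single independence property gives both termination and the removal of the weight. We close with three remarks on the scope of the argument.

(a) Propositions 1–4 use the lifetime distribution only through its mean, because Proposition 2 conditions on the lifetimes. They hold word for word if $e^{-\ell}d\ell$ is replaced by any probability distribution on $(0,\infty)$ of mean one. For example, every cylinder may have length exactly $1$, although the runs are then in general not Markov. This is a spatial form of the *insensitivity* of loss systems, which goes back to Sevastyanov (1957); Zachary (2007) gives a direct treatment using semigroups. Stewart & Sahani (2026) use queues with deterministic service times for sampling on discrete spaces.

(b) The proof extends to the locally stable processes of Kendall & Møller (2000) in a bounded window. After absorbing the stability constant into the intensity of $\Pi$, these are given by (2) with a measurable $f\ge0$ such that $f(\emptyset)=1$ and $f(\xi\cup\{x\})\le f(\xi)$. Set $\delta=0$ and $a(x,\xi)=f(\xi\cup\{x\})/f(\xi)$, with $0/0=0$. Following those authors, use the sandwich test, with thresholds for $L_T$ and $U_T$ equal to the minimum and maximum of $a(x,\xi)$ over $L_T(s-)\subseteq\xi\subseteq U_T(s-)$. The only new case arises in Proposition 2, when some $f(\eta_j)$ vanishes. The first such $\eta_j$ is either $\eta_0$ or is reached by a birth with threshold zero, so $u(\mathbf s)=0$. The same reasoning for the reversed path gives $u(\mathbf s')=0$.

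(c) Boundedness of $W$ is used to make the number of cylinders finite and the empty pattern possible. No claim is made here about unbounded windows, or about running times beyond their almost sure finiteness.
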